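# Rank One Does Not Save Memory: The Storage Law of Raised-Up Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising a vector problem to a semidefinite program (SDP) buys convexity at the price of an $n\times n$ variable. Memory-efficient solvers such as conic descent recover part of this price when the solution has low rank. This work asks whether all of it can be recovered: can an SDP with a rank-one solution be solved in the storage of a vector? For a smooth convex black-box loss of measurements $\operatorname{tr}(G_iX)$, the question is settled for every measurement operator. Up to logarithmic factors and an additive $n$, the storage needed to reach accuracy $\epsilon$ with polynomially many queries is
$$D(\epsilon)=\min\Big\{k+\epsilon^{-1}\Big\|\sum_{i>k}G_i^2\Big\|_\infty\Big\},$$
where the minimum is over $k$ and over rotations of the measurements. This much suffices whatever the rank of the solution, and it is necessary even when the rank is one. For well-spread measurements, the only alternative to storing about one bit per measurement is to make $e^{\Omega(n)}$ queries. The law is evaluated in closed form for matrix completion and phase retrieval.

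## I. Introduction

The object of study is the SDP
$$\min_{X}\ f(\mathcal GX)\quad\text{s.t.}\quad X\in\mathbb S^n_+, \tag{1}$$
where $f$ is smooth and convex, and $\mathcal GX=[\operatorname{tr}(G_1X),\dots,\operatorname{tr}(G_dX)]^\top$ for known symmetric matrices $G_i$. Many instances come from a problem in a vector $u$ through the substitution $X=uu^\top$. Li and Giannakis [9] call these *raised-up SDPs*. Building on conic descent [5], they keep the vector $\mathcal GX$ and an $n\times R$ sketch in place of $X$. This takes $O(d+nR)$ numbers, and low rank makes the sketch accurate.

The vector problem, however, had only $n$ unknowns, and $d$ can be far larger. In the matrix completion tests of [9], $d$ is proportional to $n^2$. Low rank has been used to shrink the output. Can it also shrink what the solver must remember along the way?

Existing results do not decide this. Storage of order $d+nR$ is called optimal in [22] because the primitives assumed there return vectors of length $d$; see also [4]. That argument does not cover a solver which passes a factored iterate to an oracle and never holds $\mathcal GX$. The sparsity lower bounds for Frank-Wolfe (FW) methods [7] use instances with no sparse solution. The negative results for Burer-Monteiro (BM) factorization [3], [20] and for iterative thresholding [10] concern particular algorithms. Garber [6] proves lower bounds with a vertex solution, but they count projections onto an unknown feasible set and do not restrict memory.

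Optimization with limited memory was formalized in [21]. The lower bound given there counts the bits needed to write the solution, which is only about $n$ at rank one. The later tradeoffs [11], [12] treat nonsmooth functions and give polynomial query bounds. To our knowledge, no storage lower bound beyond the size of the solution was known for (1) in this model.

The results are as follows.

- ❖ Every operator $\mathcal G$ has an effective number of measurements $D(\epsilon)$, which a convex program determines within a factor of two.
- ❖ Problem (1) can be solved with $O(1/\epsilon)$ rank-one steps while retaining $\tilde O(1+D(\epsilon))$ bits. This can be polynomially smaller than both standard representations of the iterate.
- ❖ For every operator, the same storage is necessary when the solution has rank one, up to logarithms and an additive $n$. This holds for randomized methods with exact line searches, and for every method with low-rank iterates.
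- ❖ At high accuracy the term $d$ cannot be removed. For well-spread operators, a method that retains $d/2$ bits needs $e^{\Omega(n)}$ queries.

**Notational conventions.** For vectors, $\|\cdot\|$ is the Euclidean norm, and $B$ is its unit ball in $\mathbb R^d$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the nuclear, Frobenius and operator norms. The adjoint of $\mathcal G$ is $\mathcal G^*g=\sum_ig_iG_i$. A *density* is a matrix $C\succeq0$ of unit trace. Throughout, $n\ge2$, the target accuracy is $\epsilon\in(0,1]$, and $\ell:=\log_2(2n/\epsilon)$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\ell$.

## II. Understanding Storage Geometrically

This section fixes the model, identifies the quantity that governs storage, and describes a solver that attains it.

### A. Basic assumptions

**Assumption 1 (Smooth convex loss).** The function $f:\mathbb R^d\to\mathbb R$ is convex, and $\nabla f$ is $1$-Lipschitz.

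**Assumption 2 (Scale).** We have $\|\mathcal GX\|\le\|X\|_1$ for all $X\in\mathbb S^n$, and (1) has a solution $X^*$ with $\operatorname{tr}X^*\le1$.

Any known bounds on these three quantities can be rescaled to one, and an offset in the measurements can be absorbed in $f$. An instance is *raised-up* if $X^*$ can be taken of the form $uu^\top$. A method *succeeds* if it outputs $\hat X\succeq0$ with $f(\mathcal G\hat X)-f(\mathcal GX^*)\le\epsilon$.

The loss is accessed through an oracle that returns $f(y)$ and $\nabla f(y)$. As in [21], a method *retains $S$ bits* if each query is determined by an $S$-bit state, the step number and a random seed. Updating the state from the oracle's answer is free. The output may be written piece by piece to a write-only device, such as the sketch of [9].

Two representations of the iterate are in common use.

**Approach 1.** Keep $\mathcal GX$, as in [5], [9], [22]. This takes $d$ numbers.

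**Approach 2.** Keep the rank-one terms of $X$. As $O(1/\epsilon)$ steps suffice, this takes $O(n/\epsilon)$ numbers.

The lower bounds will hold for a wider class of methods. There, a query may be any nonempty closed convex set. The oracle returns the minimizer $y$ of $f$ on that set, along with $f(y)$ and $\nabla f(y)$. This covers ordinary queries, ray minimization and exact line search.

**Definition 1.** A method is *$S$-limited* if, for each seed and each $t$, there is a set $\mathcal Y_t\subset\mathbb R^d$ that contains its $t$th query whatever $f$ is, and $\mathcal Y_t\cap B$ can be covered by at most $2^S$ balls of radius $\sqrt\epsilon$.

A method that retains $S$ bits and queries points is $S$-limited. An $S$-limited method may also remember its whole history, and its output is unrestricted. Real-valued factorizations fit the definition too.

**Lemma 1.** *A method whose queries lie in $\{\mathcal G(UU^\top):U\in\mathbb R^{n\times R}\}$ is $O(nR\log(2d/\epsilon))$-limited.*

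### B. The effective number of measurements

The loss sees a matrix only through its measurements, so the relevant body is
$$\mathcal T:=\{\mathcal GX:X\in\mathbb S^n,\ \|X\|_1\le1\}\subset B .$$
It is convex and symmetric, with support function $g\mapsto\|\mathcal G^*g\|_\infty$.

For $P\in\mathbb S^d$ put $\mathcal V(P):=\sum_{i,j}P_{ij}G_iG_j$. For any $\epsilon>0$ define
$$D(\epsilon):=\min_\Pi\Big\{\operatorname{tr}(I-\Pi)+\frac{\|\mathcal V(\Pi)\|_\infty}{\epsilon}\Big\}, \tag{2}$$
where $\Pi$ ranges over the orthogonal projectors of $\mathbb R^d$. In a basis that diagonalizes $\Pi$, this is the formula in the abstract. Some $k$ measurements are kept as they are, and the others are charged $\|\sum_{i>k}G_i^2\|_\infty/\epsilon$ in total. Clearly $D$ is nonincreasing, and
$$D(t\epsilon)\ge D(\epsilon)/t\quad\text{for }t\ge1. \tag{3}$$

There is a dual description in the style of optimal design [8]. For a density $C$, let $\Sigma_C:=[\operatorname{tr}(G_iCG_j)]_{i,j}$, the Gram matrix of the matrices $C^{1/2}G_i$. Let $\Psi(\Sigma):=\sum_i\min\{1,\lambda_i(\Sigma)/\epsilon\}$, which is concave in $\Sigma\succeq0$.

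**Lemma 2.** *Let $\bar D(\epsilon)$ be the maximum of $\Psi(\Sigma_C)$ over densities $C$. Then $\bar D(\epsilon)\le D(\epsilon)\le2\bar D(\epsilon)$. Moreover, $D(\epsilon)\le\min\{d,n/\epsilon\}$.*

Thus $D(\epsilon)$ never exceeds the cost of either approach above. The next two lemmas show that it measures the dimension of $\mathcal T$ at resolution $\sqrt\epsilon$.

**Lemma 3.** *For $0<\varrho\le1$, the body $\mathcal T$ has a $\varrho$-net $\mathcal N\subset\mathcal T$ with*
$$\log|\mathcal N|=O\Big(D(\epsilon)\Big[\log\frac2\varrho+\frac{\epsilon}{\varrho^2}\log n\Big]\Big).$$

**Lemma 4.** *For every $\epsilon>0$, the body $\mathcal T$ contains a Euclidean ball of radius $\sqrt\epsilon$ and dimension at least $(D(\epsilon)/2-n)/\lceil\log_2n\rceil$.*

### C. The MERCO algorithm

Lemma 3 suggests storing a nearby net point in place of $\mathcal GX$. Rounding the whole iterate at every step would incur about $1/\epsilon$ rounding errors. Instead we use the merge-and-reduce scheme of Bentley and Saxe [2], in which each term is rounded only logarithmically often.

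Let $A_k:=k(k+1)/2$ and $\gamma_k:=k/A_k$. Let $I_k:=\{k-2^a+1,\dots,k\}$, where $2^a$ is the largest power of two dividing $k$. A block $I$ of indices has weight $w(I):=\sum_{i\in I}i$.

> **Algorithm 1. Merge-and-round conic descent (MERCO)**
>
> 1. **Initialize:** $K=\lceil32/\epsilon\rceil$, $\nu=\lfloor\log_2K\rfloor+1$, $\varrho=\sqrt\epsilon/(5\nu)$, the net $\mathcal N$ of Lemma 3, and $\hat y_0=0$.
> 2. **For** $k=1,\dots,K$, run lines 3–7.
> 3. Query $g_k=\nabla f(\hat y_{k-1})$.
> 4. Find $V_k$ of rank at most one that minimizes $\langle\mathcal G^*g_k,V\rangle$ over $V\succeq0$, $\operatorname{tr}V\le1$. Write it to the output.
> 5. Average $\mathcal GV_k$, with weight $k$, and the stored points $r_I$ with $I\subset I_k$, with weights $w(I)$.
> 6. Delete those points. Store the index of the net point $r_{I_k}$ nearest to the average.
> 7. The stored points now define $\hat y_k=A_k^{-1}\sum_Iw(I)r_I$.
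> 8. **Output:** $X_K=A_K^{-1}\sum_{k\le K}kV_k$.

Line 4 is the subproblem of conic descent, and it needs one extreme eigenvector. The step sizes are the standard FW ones [7]. After step $k$, the stored blocks partition $\{1,\dots,k\}$ according to the binary expansion of $k$. There are at most $\nu$ of them.

## III. Storage Complexity of Raised-Up SDPs

### A. Sufficient storage

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, MERCO succeeds with $\lceil32/\epsilon\rceil$ queries and retains $O\big((1+D(\epsilon))\ell^4\big)$ bits.*

Neither the rank of $X^*$ nor the size of $\nabla f(\mathcal GX^*)$ enters. The theorem bounds queries and retained bits. The search over the net in line 6 is not claimed to be fast.

### B. Necessary storage

On the nonnegative orthant, a solution lying on an extreme ray is found by minimizing along each coordinate axis in turn. The semidefinite cone behaves differently because of the *flat* matrices
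$$\mathcal F_s:=\Big\{C\succeq0:\ \operatorname{tr}C\le\tfrac12,\ \|C\|_\infty\le\tfrac1{2s}\Big\}.$$
If $C\in\mathcal F_s$ and $u\sim N(0,C)$, a fixed linear test tells $uu^\top$ from $C$ only with probability $e^{-\Omega(s)}$. Physicists know this phenomenon as typicality of pure states [16].

We exploit it with a decoy loss that has a wide, nearly level floor around $\mathcal GC$. The true loss has an additional well at $\mathcal G(uu^\top)$. A query away from the floor almost never reveals the well, and a query on the floor has to encode the high-rank matrix $C$. Hiding one piece of a maximum by concentration is a classical device in oracle lower bounds [13]. Taking the maximum between conjugates, to preserve smoothness, comes from convex interpolation [18].

**Lemma 5 (Hiding).** *Let $\delta,\rho\in(0,1]$, $W=\delta\mathcal T+\rho B$ and $\epsilon=(\rho/128)^2$. Suppose that $\mathcal F_s$ contains at least $2^J$ matrices $C_j$ with $\mathcal G(C_i-C_j)\notin W$ for $i\ne j$, where*
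$$J\ge\max\{s,\ 2n\log_2(17/\delta)\}.$$
*Then for every $(J/2)$-limited method making $Q$ queries, there is a raised-up instance with strongly convex $f$ on which the method succeeds with probability at most*
$$(2Q+3)\exp(-\delta^2s/2048).$$

It remains to find many separated flat matrices for an arbitrary operator. Let $2^{H(\rho)}$ be the least number of translates of $\frac14\mathcal T+\rho B$ that cover $\mathcal T$. The leading $s$ eigenvectors of a matrix account for only $O(ns)$ of these $H(\rho)$ bits, so the flat remainder must account for the rest.

**Lemma 6 (Flattening).** *Suppose $H:=H(\rho)\ge80n$, and let $s=\lfloor H/(21n)\rfloor$. Then the hypotheses of Lemma 5 hold with $\delta=1/32$, $J=H/4$, and $\rho/4$ in place of $\rho$.*

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal G$ be any operator scaled as in Assumption 2, and suppose $cD(\epsilon)\ge n\ell^2$. For every $(cD(\epsilon)/\ell^2)$-limited method making $Q$ queries, there is a raised-up instance with strongly convex $f$ on which the method succeeds with probability at most*
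$$(2Q+3)\exp\Big(-\frac{cD(\epsilon)}{n\ell^2}\Big).$$

In the hard instances, $\mathcal G(uu^\top)$ is the unique minimizer of $f$. Hence $uu^\top$ is the only solution of (1) whenever the measurements determine rank-one matrices within $\mathbb S^n_+$.

Together, the two theorems give the storage law.

**Corollary 1.** *Fix $a\ge3$, allow $(2n/\epsilon)^a$ queries, and require success with probability at least $1/2$. Let $S_1$ be the least number of retained bits that suffices for all raised-up instances with operator $\mathcal G$. Let $S_{\rm all}$ be the corresponding number for instances of any rank. Then, with $c_a>0$ depending only on $a$,*
$$c_a\frac{n+D(\epsilon)}{\ell^3}\ \le\ n+S_1\ \le\ n+S_{\rm all}\ \le\ O\big((n+D(\epsilon))\ell^4\big).$$

Indeed, if $D(\epsilon)$ exceeds a large enough multiple of $n\ell^3$, Theorem 2 gives $S_1>cD(\epsilon)/\ell^2$. Otherwise the term $n$ already gives the first inequality. The last inequality is Theorem 1.

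By Lemma 1, Theorem 2 also applies to BM factorization. Up to logarithms, a width of $D(\epsilon)/n$ is necessary for polynomial query complexity, however the factor is initialized and optimized.

### C. High accuracy

When $\epsilon$ is small, the logarithmic losses disappear from the lower bound.

**Theorem 3.** *(i) Let $G_1,\dots,G_d$ be linearly independent, with $d\ge80n$. For all sufficiently small $\epsilon$, every $(d/8)$-limited method making $Q$ queries succeeds with probability at most $(2Q+3)e^{-cd/n}$ on some raised-up instance.*

*(ii) Let $G_1,\dots,G_d$ be orthonormal, and put $\beta:=\sqrt n\,\mathbb E\|\mathcal G^*e\|_\infty$ for $e$ uniform on the unit sphere. Suppose $d\ge2n\log_2(272\beta^2)$ and $\epsilon=2^{-22}/(\beta^2n)$. Then every $(d/2)$-limited method making $Q$ queries succeeds with probability at most $(2Q+3)\exp(-2^{-19}n/\beta^4)$ on some raised-up instance.*

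We call an operator *well spread* if $\beta=O(1)$. A uniformly random symmetric matrix of unit Frobenius norm has expected operator norm $O(n^{-1/2})$. So full observation is well spread, and so is a random $d$-dimensional measurement subspace with probability $0.9$.

Under full observation, a method therefore needs $\Omega(n^2)$ bits or $e^{\Omega(n)}$ queries, although the answer is a single vector. Enumerating a net of vectors $u$ solves the hard instances with $e^{O(n\log n)}$ queries, so the exponent is optimal up to a logarithm. The statement has the same form as Raz's theorem on learning parities [17].

## IV. Two Examples

We evaluate the law for the two kinds of operator tested in [9].

### A. Matrix completion

Let the observed entries be the edges of a simple graph on $\{1,\dots,n\}$, with $G_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$.

**Proposition 1.** *Let $k=\min\{n,\lceil1/\epsilon\rceil\}$, and let $N_k$ be the sum of the $k$ largest degrees. Then $N_k/4\le D(\epsilon)\le3N_k/2$.*

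The storage is thus the number of observations in the $1/\epsilon$ fullest rows. For example, suppose that every degree and $1/\epsilon$ equal $n^{2/3}$. Approaches 1 and 2 both use about $n^{5/3}$ numbers. MERCO retains $\tilde O(n^{4/3})$ bits, and up to logarithms no method with polynomially many queries retains fewer, even at rank one.

Regular graphs of degree $r\ge\log n$ are also well spread. For a standard Gaussian vector $g$, [1, Thm. 1.1] gives $\mathbb E\|\mathcal G^*g\|_\infty=O(\sqrt r+\sqrt{\log n})$, while $\mathbb E\|g\|$ is of order $\sqrt{nr}$.

### B. Phase retrieval

Take $m\le n$ copies of the orthonormal discrete cosine transform, and multiply the columns of each by independent random signs. Let $a_1,\dots,a_d$ be the $d=mn$ resulting rows, and put $G_i=a_ia_i^\top/\sqrt m$. This scaling meets Assumption 2.

**Proposition 2.** *With probability at least $0.9$, for all $\epsilon$,*
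$$\tfrac12\min\{d/61,\ 1/\epsilon\}\le D(\epsilon)\le\min\{d,\ 1/\epsilon\}.$$

Up to logarithms, the storage of a vector suffices until $\epsilon$ reaches $1/n$. The requirement then grows as $1/\epsilon$, until it reaches the number of measurements.

## V. Conclusion

For black-box smooth convex losses, the storage needed by (1) is determined by the measurement operator and the accuracy. A rank-one solution shortens the output, but it reduces the working storage by at most logarithmic factors and an additive $\tilde O(n)$.

Three matters are left open. The constants and logarithms have not been optimized. The rounding in MERCO lacks an efficient implementation. Finally, the lower bounds rely on $f$ being unknown, so they do not exclude savings for a particular loss, such as least squares with data that can be reread.

## References

[1] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

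[2] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[3] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, 2003.

[4] L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp, and M. Udell, "An optimal-storage approach to semidefinite programming using approximate complementarity," *SIAM J. Optim.*, vol. 31, 2021.

[5] J. C. Duchi, O. Hinder, A. Naber, and Y. Ye, "Conic descent and its application to memory-efficient optimization over positive semidefinite matrices," in *NeurIPS*, 2020.

[6] D. Garber, "Complexities of weak proximal oracle methods for composite convex optimization," arXiv:2609.24423, 2026.

[7] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

[8] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

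[9] B. Li and G. B. Giannakis, "Conic descent redux for memory-efficient optimization," arXiv:2308.07343, 2023.

[10] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

[11] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *COLT*, 2022.

[12] M. Menart, A. Nikolov, and O. Shamir, "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827, 2026.

[13] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[14] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[15] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *Mathematika*, vol. 40, 1993.

[16] S. Popescu, A. J. Short, and A. Winter, "Entanglement and the foundations of statistical mechanics," *Nature Physics*, vol. 2, 2006.

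[17] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *FOCS*, 2016.

[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[19] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[20] I. Waldspurger and A. Waters, "Rank optimality for the Burer-Monteiro factorization," *SIAM J. Optim.*, vol. 30, 2020.

[21] B. Woodworth and N. Srebro, "Open problem: The oracle complexity of convex optimization with limited memory," in *COLT*, 2019.

[22] A. Yurtsever, M. Udell, J. A. Tropp, and V. Cevher, "Sketchy decisions: Convex low-rank matrix optimization with optimal storage," in *AISTATS*, 2017.

## Appendix

We use throughout that the Euclidean unit ball in dimension $N$ contains an $\alpha$-net of at most $(1+2/\alpha)^N$ points.

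### A. Proof of Lemma 1

By [15], any $M\ge N$ quadratic polynomials in $N$ variables realize at most $(O(M/N))^N$ patterns of signs in $\{-,0,+\}$. Apply this with $N=nR$ to the polynomials $\operatorname{tr}(G_iUU^\top)-\theta$, where $\theta$ runs over the multiples of $\sqrt{\epsilon/d}$ in $[-1,1]$. There are $O(d\sqrt{d/\epsilon})$ of them, and we repeat some if there are fewer than $N$. Two points $\mathcal G(UU^\top)$ in $B$ with the same pattern are within distance $\sqrt\epsilon$, so one ball per pattern suffices. ∎

### B. Proof of Lemma 2

Diagonalizing $\Sigma$ shows that
$$\Psi(\Sigma)=\min_{0\preceq P\preceq I}\big\{\operatorname{tr}(I-P)+\operatorname{tr}(P\Sigma)/\epsilon\big\}, \tag{4}$$
and that the minimum is attained at a projector. Also $\operatorname{tr}(P\Sigma_C)=\operatorname{tr}(C\,\mathcal V(P))$. The map $\mathcal V$ preserves the semidefinite order, because $\mathcal V(gg^\top)=(\mathcal G^*g)^2$. The minimax theorem gives
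$$\bar D(\epsilon)=\min_{0\preceq P\preceq I}\big\{\operatorname{tr}(I-P)+\|\mathcal V(P)\|_\infty/\epsilon\big\}\le D(\epsilon).$$
For a minimizer $P$, let $\Pi$ be its spectral projector for $[1/2,1]$. Then $\Pi\preceq2P$ and $I-\Pi\preceq2(I-P)$, so $D(\epsilon)\le2\bar D(\epsilon)$.

The choice $\Pi=0$ gives $D(\epsilon)\le d$. The choice $\Pi=I$ gives $D(\epsilon)\le n/\epsilon$, since for a unit vector $v$,
$$v^\top\mathcal V(I)v=\sum_{j=1}^n\big\|\mathcal G\big(\tfrac12(ve_j^\top+e_jv^\top)\big)\big\|^2\le n.\qquad∎$$

### C. Proof of Lemma 3

Let $\Pi$ attain (2). The set $(I-\Pi)\mathcal T$ lies in a unit ball of dimension at most $D(\epsilon)$. It is covered by at most $(1+8/\varrho)^{D(\epsilon)}$ balls of radius $\varrho/4$.

For a standard Gaussian $g$, the matrix $\mathcal G^*\Pi g$ is a Gaussian series with $\mathbb E(\mathcal G^*\Pi g)^2=\mathcal V(\Pi)$. By [19, Thm. 4.1.1], the Gaussian width of $\Pi\mathcal T$ is
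$$\mathbb E\|\mathcal G^*\Pi g\|_\infty\le\sqrt{2\|\mathcal V(\Pi)\|_\infty\ln(2n)}\le\sqrt{2\epsilon D(\epsilon)\ln(2n)}.$$
Sudakov's inequality [14] states that a set of Gaussian width $\omega$ is covered by $\exp(O(\omega^2/\alpha^2))$ balls of radius $\alpha$. Apply it with $\alpha=\varrho/4$.

Adding the centers of the two covers gives a cover of $\mathcal T$ by balls of radius $\varrho/2$. Choose one point of $\mathcal T$ in each ball that meets $\mathcal T$. ∎

### D. Proof of Lemma 4

Let $C$ be a density, and let $Y\in\mathbb R^{n\times n}$ satisfy $\|Y\|_F\le1$. The symmetric part of $C^{1/2}Y$ has nuclear norm at most one, and its $i$th measurement is $\langle C^{1/2}G_i,Y\rangle$. As $Y$ varies, these measurement vectors fill $\Sigma_C^{1/2}B$. Hence $\Sigma_C^{1/2}B\subset\mathcal T$.

Let $k^*$ be the maximum, over densities $C$, of the number of eigenvalues of $\Sigma_C$ that are at least $\epsilon$. Then $\mathcal T$ contains a $k^*$-dimensional ball of radius $\sqrt\epsilon$. It remains to bound $k^*$ from below.

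The function $\Psi$ is subadditive on positive semidefinite matrices. To see this, use in (4) the projector onto the intersection of the ranges of the two optimal projectors. Moreover, comparing eigenvalue by eigenvalue gives, for $t\in[0,1]$ and any density $C$,
$$\Psi(t\Sigma_C)\le t\Psi(\Sigma_C)+(1-t)k^*.$$

Let $\bar D_r$ be the maximum of $\Psi(\Sigma_C)$ over densities of rank at most $r$. Splitting the spectrum writes a density of rank at most $2r$ as $tC'+(1-t)C''$, with densities $C',C''$ of rank at most $r$. The two facts above give $\bar D_{2r}\le\bar D_r+k^*$.

Finally, $\Sigma_{vv^\top}$ is the Gram matrix of the vectors $G_iv\in\mathbb R^n$. Its rank is at most $n$, so $\bar D_1\le n$. Therefore
$$D(\epsilon)/2\le\bar D(\epsilon)\le n+k^*\lceil\log_2n\rceil.\qquad∎$$

### E. Proof of Theorem 1

The state consists of at most $\nu=O(\ell)$ net indices. By Lemma 3, each has $O(1+D(\epsilon)\ell^3)$ bits. This proves the storage bound.

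*Rounding errors.* Put $a_k=\mathcal GV_k$, $y_0=0$ and $y_k=A_k^{-1}\sum_{i\le k}ia_i$, so that $y_K=\mathcal GX_K$. Since $1-\gamma_k=A_{k-1}/A_k$,
$$y_k=(1-\gamma_k)y_{k-1}+\gamma_ka_k,\qquad \hat y_k=\tilde y_k+\xi_k,$$
where $\tilde y_k:=(1-\gamma_k)\hat y_{k-1}+\gamma_ka_k$ and $\xi_k$ comes from line 6. The average in line 5 lies in $\mathcal T$, so $\|\xi_k\|\le\varrho\,w(I_k)/A_k$.

Each index lies in at most $\nu$ of the blocks $I_1,\dots,I_K$, because these are distinct dyadic intervals. Using also $w(I_k)\le k|I_k|$, we get
$$\|\hat y_K-y_K\|\le\frac1{A_K}\sum_kA_k\|\xi_k\|\le\nu\varrho,\qquad \sum_k\sqrt{A_k/2}\,\|\xi_k\|\le\varrho\sum_k|I_k|\le\nu\varrho K. \tag{5}$$

*A potential.* Let $y^*=\mathcal GX^*$, $g^*=\nabla f(y^*)$, and $b(y)=f(y)-f(y^*)-\langle g^*,y-y^*\rangle$. The function $b$ is nonnegative with $1$-Lipschitz gradient, so $\|\nabla b\|^2\le2b$. It follows that, for any $\theta\ge0$,
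$$\sqrt{b(y+\xi)+\theta}\le\sqrt{b(y)+\theta}+\|\xi\|/\sqrt2. \tag{6}$$
Optimality of $X^*$ gives $\theta_k:=\langle g^*,y_k-y^*\rangle\ge0$. Define $\phi_k:=b(\hat y_k)+\theta_k$. This evaluates the curved part of $f$ at the stored point, and the linear part at the true iterate.

By smoothness and $\|a_k-\hat y_{k-1}\|\le2$,
$$b(\tilde y_k)+\theta_k\le\phi_{k-1}+\gamma_k\big[\langle g_k,a_k-y^*\rangle-\langle g_k-g^*,\hat y_{k-1}-y^*\rangle-\theta_{k-1}\big]+2\gamma_k^2.$$
The first inner product is nonpositive by line 4. The second is at least $b(\hat y_{k-1})$ by convexity. So the right side is at most $(1-\gamma_k)\phi_{k-1}+2\gamma_k^2$. Multiply by $A_k$, note that $2A_k\gamma_k^2\le4$, and apply (6):
$$\sqrt{A_k\phi_k}\le\sqrt{A_{k-1}\phi_{k-1}+4}+\sqrt{A_k/2}\,\|\xi_k\|.$$

The map $x\mapsto\sqrt{x^2+4}$ is increasing and $1$-Lipschitz on $x\ge0$. Induction from $A_0=0$, together with (5), therefore gives $\sqrt{A_K\phi_K}\le2\sqrt K+\nu\varrho K$. Since $f(y_K)-f(y^*)=b(y_K)+\theta_K$, one more use of (5) and (6) yields
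$$\sqrt{f(y_K)-f(y^*)}\le\sqrt{\frac8{K+1}}+\frac3{\sqrt2}\,\nu\varrho\le\sqrt\epsilon.\qquad∎$$

### F. Proof of Lemma 5

*Step 1: concentration.* Let $C\in\mathcal F_s$ and $u\sim N(0,C)$. We claim that for every fixed $E\in\mathbb S^n$,
$$\Pr\Big[\langle E,uu^\top-C\rangle>\frac\delta{32}\|E\|_\infty\Big]\le\eta:=e^{-\delta^2s/2048}. \tag{7}$$
We may assume $\|E\|_\infty=1$. The random variable is distributed as $\sum_i\lambda_i(\zeta_i^2-1)$, where the $\zeta_i$ are independent standard Gaussians and the $\lambda_i$ are the eigenvalues of $C^{1/2}EC^{1/2}$. These satisfy $|\lambda_i|\le1/(2s)$ and $\sum_i\lambda_i^2\le\|C\|_F^2\le1/(4s)$.

For $|x|\le1/4$ we have $-\frac12\ln(1-2x)-x\le2x^2$. So the log moment generating function at $t\in[0,s/2]$ is at most $t^2/(2s)$. Chernoff's bound with $t=s\delta/32$ proves (7).

*Step 2: the instance.* Draw $j$ uniformly, and then $u\sim N(0,C_j)$. Set
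$$\tau=\frac\delta{16},\quad\sigma=\frac\rho{16},\quad\Delta=\frac{\sigma^2}{16}=4\epsilon,\quad\mu=\frac\Delta8,$$
$$z=\mathcal GC_j,\quad p=\mathcal G(uu^\top)-z,\quad q=(1+2\mu)p.$$
Note that $W/16=\tau\mathcal T+\sigma B$. Consider the functions
$$\psi_0(g)=2\|g\|^2+\tau\|\mathcal G^*g\|_\infty,\qquad\psi_1(g)=\|g\|^2+\langle g,q\rangle+\Delta.$$
Their convex conjugates are
$$h_0(x)=\tfrac18\operatorname{dist}^2(x,\tau\mathcal T),\qquad h_1(x)=\tfrac14\|x-q\|^2-\Delta.$$
Let $h$ be the conjugate of $\psi:=\max\{\psi_0,\psi_1\}$. As $\psi$ is $2$-strongly convex, $h$ is convex with $\frac12$-Lipschitz gradient. Define the true loss $f$ and the decoy $f_0$ by
$$f(z+x)=h(x)+\tfrac\mu2\|x\|^2,\qquad f_0(z+x)=h_0(x)+\tfrac\mu2\|x\|^2.$$
Both are strongly convex and satisfy Assumption 1. The decoy depends on $j$ but not on $u$.

We will use the following rule, for $i\in\{0,1\}$:
$$g=\nabla h_i(x)\ \text{ and }\ \psi(g)=\psi_i(g)\quad\Longrightarrow\quad h(x)=h_i(x)\ \text{ and }\ \nabla h(x)=g. \tag{8}$$
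It holds because the premises give $x\in\partial\psi_i(g)\subset\partial\psi(g)$.

Suppose $\|u\|\le1$. Then $\|\mathcal G^*p\|_\infty\le\|p\|\le3/2$. At $g=\nabla h_1(p)=-\mu p$,
$$\psi_1(g)-\psi_0(g)=\Delta-\mu(1+3\mu)\|p\|^2-\mu\tau\|\mathcal G^*p\|_\infty\ge\Delta-3\mu>0.$$
By (8), $\nabla f(z+p)=0$. Hence $uu^\top$ solves (1), the instance is raised-up, and
$$\min f=-\Delta+(\mu^2+\mu/2)\|p\|^2<-\tfrac34\Delta. \tag{9}$$

*Step 3: four unlikely events.* Fix the seed and run the method on the decoy. Let $z+x_1,\dots,z+x_Q$ be the points returned by the oracle, and let $z+x_{Q+1}$ be the image of the output under $\mathcal G$. Put $g_t=\nabla h_0(x_t)$. All these vectors depend on $j$ alone.

- **(a)** *Some $x_t$ with $t\le Q$ lies in $W/16$.* Then $z+x_t\in\mathcal Y_t\cap B$, so $z$ lies in $y'+W/8$ for a center $y'$ of the cover of $\mathcal Y_t\cap B$. By separation, each center accounts for at most one $j$. The probability is at most $Q2^{-J/2}$.
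- **(b)** *$\|u\|>1$.* By (7) with $E=I$, the probability is at most $\eta$.
- **(c)** *$\|u\|\le1$ and $p\in W/4$.* Take a $(\delta/8)$-net of the unit ball of $\mathbb R^n$ with at most $(17/\delta)^n$ points. Some net point $v$ has $\|uu^\top-vv^\top\|_1\le\delta/4$, and then $z\in\mathcal G(vv^\top)+W/2$. Each $v$ accounts for at most one $j$. The probability is at most $(17/\delta)^n2^{-J}\le2^{-J/2}$.
- **(d)** *Some $t\le Q+1$ has $\langle g_t,p\rangle>\frac\tau2\|\mathcal G^*g_t\|_\infty$.* Apply (7) conditionally on $j$, with $E=\mathcal G^*g_t$. The probability is at most $(Q+1)\eta$.

Since $J\ge s$, we have $2^{-J/2}\le\eta$. The union of these events thus has probability at most $(2Q+3)\eta$. In Steps 4 and 5, assume that none of them occurs.

*Step 4: the method sees only the decoy.* Let $t\le Q+1$ and $x_t\notin W/16$. Then $\|g_t\|=\frac14\operatorname{dist}(x_t,\tau\mathcal T)>\sigma/4$, so $\|g_t\|^2>\Delta$. As (d) fails, $\langle g_t,q\rangle\le\tau\|\mathcal G^*g_t\|_\infty$. Hence $\psi_0(g_t)>\psi_1(g_t)$. By (8), $f$ and $f_0$ have the same value and gradient at $z+x_t$.

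As (a) fails, this applies to every $t\le Q$. By first-order optimality, $z+x_t$ is then also the unique minimizer of $f$ on the queried set. By induction on $t$, the runs on $f$ and $f_0$ coincide, and so do their outputs.

*Step 5: the output is not accurate.* Write $x=x_{Q+1}$. If $x\notin W/16$, Step 4 gives $f(z+x)=f_0(z+x)\ge0$.

Now let $x\in W/16$. As (b) and (c) fail, $p\notin W/4$, and hence $q\notin W/4$. So there is a unit vector $e$ with $\langle e,q\rangle>4\omega$, where $\omega:=\tau\|\mathcal G^*e\|_\infty+\sigma$ is the support function of $W/16$ at $e$. Take $g=-\alpha e$ with $\alpha=\Delta/(4\omega)\le\sigma/64$. Then
$$\langle g,x\rangle\ge-\alpha\omega,\qquad\psi_0(g)\le\alpha\omega,\qquad\psi_1(g)\le\alpha^2-4\alpha\omega+\Delta=\alpha^2\le\alpha\omega.$$
Consequently,
$$f(z+x)\ge h(x)\ge\langle g,x\rangle-\psi(g)\ge-2\alpha\omega=-\Delta/2.$$
In both cases, (9) shows that the error exceeds $\Delta/4=\epsilon$.

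Averaging over the seed, the probability that $\|u\|\le1$ and the method fails is at least $1-(2Q+3)\eta$. Some fixed pair $(j,u)$ with $\|u\|\le1$ therefore has at least this failure probability. ∎

### G. Proof of Lemma 6

Since $H>0$, we have $\rho<1$. Let $W=\frac1{32}\mathcal T+\frac\rho4B$. Take a maximal family $C_1,\dots,C_M\in\mathcal F_s$ with $\mathcal G(C_i-C_j)\notin W$ for $i\ne j$. By maximality, the sets $\mathcal GC_j+W$ cover $\mathcal G\mathcal F_s$.

Let $\|X\|_1\le1$. Apart from the $s$ eigenvalues of largest magnitude, all eigenvalues of $X$ have magnitude at most $1/s$. Separating signs, we can write
$$X=UU^\top-VV^\top+2C_+-2C_-,$$
where $C_\pm\in\mathcal F_s$ and $[U\ V]\in\mathbb R^{n\times2s}$ has Frobenius norm at most one.

Round $[U\ V]$ to a $\frac1{16}$-net of the Frobenius unit ball with at most $33^{2ns}$ points. By Cauchy-Schwarz, this changes $UU^\top-VV^\top$ by at most $1/8$ in nuclear norm. Hence $\mathcal T$ is covered by $33^{2ns}M^2$ translates of
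$$\tfrac18\mathcal T+4W=\tfrac14\mathcal T+\rho B.$$
It follows that $2\log_2M\ge H-10.1\,ns\ge H/2$, so $M\ge2^{H/4}$. Lastly, $H/4\ge s$ and $H/4\ge20n\ge2n\log_2544$. ∎

### H. Proof of Theorem 2

In Lemma 6 we have $s\ge H/(28n)$. Lemmas 5 and 6 together give the following statement.

> **(★)** Let $\rho=512\sqrt\epsilon$ and suppose $H(\rho)\ge80n$. Then every $(H(\rho)/8)$-limited method making $Q$ queries succeeds with probability at most $(2Q+3)\exp(-2^{-26}H(\rho)/n)$ on some raised-up instance with strongly convex $f$.

It remains to bound $H(\rho)$ from below. Take $c=2^{-50}$. Apply Lemma 4 at level $(4\rho)^2=2^{22}\epsilon$, and use (3). The body $\mathcal T$ contains a ball of radius $4\rho$ and dimension
$$k\ge\frac{2^{-23}D(\epsilon)-n}{\lceil\log_2n\rceil}\ge\frac{2^{-24}D(\epsilon)}{\ell}>0.$$
In particular $4\rho\le1$. By comparing volumes within that ball, at least $2^k$ balls of radius $2\rho$ are needed to cover $\mathcal T$.

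On the other hand, $\mathcal T\subset Z+\frac14\mathcal T+\rho B$ for a set $Z$ of $2^{H(\rho)}$ points. Iterating this inclusion gives
$$\mathcal T\subset\sum_{i=0}^{j-1}4^{-i}Z+\Big(4^{-j}+\frac43\rho\Big)B.$$
With $j=\lceil\log_4(3/(2\rho))\rceil\le\ell$, the radius is at most $2\rho$. Therefore $jH(\rho)\ge k$, and
$$H(\rho)\ge2^{-24}D(\epsilon)/\ell^2\ge80n.$$
The theorem now follows from (★). ∎

### I. Proof of Theorem 3

(i) Linear independence makes $0$ an interior point of $\mathcal T$. For small $\rho$ we have $\rho B\subset\frac14\mathcal T$, so comparing volumes gives $H(\rho)\ge d$. Apply (★).

(ii) Here $\mathcal G\mathcal G^*=I$ and $\beta\ge1$. Let $\mathcal T^\circ=\{g:\|\mathcal G^*g\|_\infty\le1\}$. For $g\in\mathcal T^\circ$, the matrix $(I+\mathcal G^*g)/(4n)$ lies in $\mathcal F_n$, and its image is $(\mathcal GI+g)/(4n)$. Polar coordinates and Jensen's inequality give
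$$\frac{\operatorname{vol}(\mathcal G\mathcal F_n)}{\operatorname{vol}B}\ge(4n)^{-d}\,\mathbb E\|\mathcal G^*e\|_\infty^{-d}\ge\big(4\beta\sqrt n\big)^{-d}.$$

Put $\delta=1/(16\beta^2)$, $\rho=1/(16\beta\sqrt n)$ and $W=\delta\mathcal T+\rho B$. Urysohn's inequality [14] bounds $(\operatorname{vol}W/\operatorname{vol}B)^{1/d}$ by the spherical mean of the support function of $W$. This mean is
$$\delta\beta/\sqrt n+\rho=1/(8\beta\sqrt n).$$
The translates of $W$ centered at a maximal separated family cover $\mathcal G\mathcal F_n$. The family therefore has at least $2^d$ members. Apply Lemma 5 with $J=d$ and $s=n$. ∎

### J. Proof of Proposition 1

We have $G_{ij}^2=(e_ie_i^\top+e_je_j^\top)/2$. In (2), let $I-\Pi$ select the at most $N_k$ edges that touch the $k$ vertices of largest degree. If $k=n$, then $\Pi=0$. Otherwise $1/\epsilon\le k$, and every other vertex has degree at most $N_k/k$. In either case $\|\mathcal V(\Pi)\|_\infty/\epsilon\le N_k/2$, which proves the upper bound.

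For the lower bound, let $C$ be diagonal, with entries $1/k$ on those $k$ vertices and zero elsewhere. Then $\Sigma_C$ is diagonal, with entries $(C_{ii}+C_{jj})/2\le1/k$ and trace $N_k/(2k)$. Since $1/\epsilon\ge k/2$,
$$\Psi(\Sigma_C)\ge\tfrac k2\operatorname{tr}\Sigma_C=N_k/4.$$
Lemma 2 completes the proof. ∎

### K. Proof of Proposition 2

Since $\sum_iG_i^2=I$, the choices $\Pi=0$ and $\Pi=I$ give the upper bound.

For $C=I/n$, the matrix $\Sigma_C$ has entries $\langle a_i,a_j\rangle^2/d$ and trace one. Distinct rows of the same copy are orthogonal. For rows of different copies, $\langle a_i,a_j\rangle$ is a Rademacher sum of variance at most $2/n$, so its fourth moment is at most $12/n^2$. These fourth moments sum to at most $12m^2\le12d$. By Markov's inequality, $\operatorname{tr}\Sigma_C^2\le121/d$ with probability at least $0.9$.

On that event, Lemma 2 and the inequality $\min\{1,x\}\ge x-x^2/4$ give
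$$D(\epsilon)\ge\frac1\epsilon-\frac{121}{4d\epsilon^2}\ge\frac1{2\epsilon}\qquad\text{for }\epsilon\ge61/d.$$
Monotonicity of $D$ covers smaller $\epsilon$. ∎
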